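# The Exact Delay Cost of Gossip in Distributed Bayesian Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study Bayesian quickest change detection in a sensor network that has no fusion center and performs on average $\gamma$ rounds of random gossip per sampling period. Li, Kar, Alsaadi and Cui gave an algorithm whose false alarm decay rate approaches the centralized rate as $\gamma\to\infty$. We first attain the centralized rate for every $\gamma>0$ with the same traffic. We then determine the best performance over all protocols, in two layers. The first-layer analysis shows that, as the false alarm probability vanishes, the minimal averaged detection delay equals the centralized one plus a constant plus $o(1)$. The constant has an exact variational formula. It equals a Kullback-Leibler weighted mean age of the available data, up to an explicit error bound that is independent of the topology and of $\gamma$. The second-layer analysis shows that the constant is always positive, and that its exact decay rate in $\gamma$ is the minimum cut of the gossip process.

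**Index Terms**—Quickest change detection, distributed detection, random gossip, Bayesian model, large deviation, renewal theory.

## I. Introduction

A quickest detection procedure watches a data stream and tries to raise an alarm soon after its law changes, while rarely doing so beforehand. In applications such as leak detection and structural monitoring, the evidence is spread over many sensors. The delay then depends both on the quality of the observations and on how fast they travel.

Procedures for such networks either use a fusion center or are fully distributed. When a center sees all the data, the Bayesian problem is solved by the Shiryaev test [2], whose asymptotics are given in [3]. In [4], a bounded loss was obtained with quantized messages. In [5], packets reach the center with random delays. Waiting for complete batches was shown to add the mean network delay, and the optimal network-aware threshold was shown to depend on the network state. In [6], first-order optimality was proved over a lossy link, and in [7] detection delay was related to the age of noiseless status updates.

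Without a center, consensus versions of the CUSUM test were studied in [8], [9]. In [10], relaying samples over a fixed graph was shown to give a sequential hypothesis test with bounded loss, and the upper bound contains a Kullback-Leibler weighted hop count. The loss due to decentralization in non-sequential testing was studied in [11], [12].

The closest work is [1], which introduced the Bayesian gossip model used here. Its main result [1, Theorem 3] concerns one algorithm. At sensor $i$, the false alarm probability of that algorithm decays in the conditional delay at rate $\mathcal D^i_\gamma+|\log(1-\rho)|$, where $\rho$ is the parameter of the prior. The number $\mathcal D^i_\gamma$ tends to the centralized information number $\mathcal D$ as $\gamma\to\infty$, and [1, Theorems 4 and 5] bound the speed. However, $\mathcal D^i_\gamma<\mathcal D$ for finite $\gamma$, so at false alarm level $\alpha$ the excess delay grows like $\log(1/\alpha)$.

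In this paper we first replace $\mathcal D^i_\gamma$ by $\mathcal D$ for every $\gamma>0$, by changing only the content of the messages. Our main result, the first layer, then finds the optimal delay over all protocols and stopping rules up to $o(1)$. To our knowledge, no earlier work identifies the limiting excess delay for change detection over a gossip network. The second layer determines this excess up to constant factors as $\gamma\to\infty$, and hence its exact exponent.

Several tools are borrowed. Running sums were used against packet loss in [13], and late likelihood ratios were inserted into a recursive statistic in [6]. The link between optimal stopping and monotone follower problems is classical [14], and first-order conditions involving a running maximum appear in [15]. A minimum cut governs the rate of consensus in [16].

Section II describes the model, and Section III treats the centralized benchmark. Section IV presents the algorithm and the two layers of analysis. Section V works out an example, and Section VI concludes.

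## II. System Setup

There are $N\ge2$ sensors, and sensor $j$ observes $X^j_n$ in slot $n=1,2,\dots$. Given the change time $\lambda$, all observations are independent. The density of $X^j_n$ is $f^j_0$ for $n<\lambda$ and $f^j_1$ for $n\ge\lambda$. The prior is $\mathbb P(\lambda=k)=\rho(1-\rho)^{k-1}$, with $0<\rho<1$. We write $\mathbb P_k$ for the law given $\lambda=k$, $\mathbb P_\infty$ for the law with no change, and $\mathbb P^\pi$ for the joint law.

As in [1], the Kullback-Leibler numbers $D_j=D(f_1^j,f_0^j)$ and $D(f_0^j,f_1^j)$ are positive and finite. No higher moment is assumed. Put
$$\mathcal D=\sum_jD_j,\qquad d=|\log(1-\rho)|,\qquad \mu=\mathcal D+d,$$
$$L^j_n=\log\frac{f^j_1(X^j_n)}{f^j_0(X^j_n)},\qquad S^j_n=\sum_{t\le n}L^j_t,\qquad Y_n=nd+\sum_jS^j_n .$$
Under $\mathbb P_1$, $Y$ is a random walk with $Y_0=0$, drift $\mu$ and $\mathbb E_1e^{-Y_n}=(1-\rho)^n$. The letter $C$ denotes finite constants that depend on the model but not on thresholds or horizons.

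We use two results on a random walk $(\Sigma_r)$ with finite drift $\nu>0$.

- *Elementary renewal theorem* [18, Ch. 3]. The first passage time over $x$ has a finite mean, which is asymptotic to $x/\nu$ as $x\to\infty$.
- *Key renewal theorem* [17, Secs. XI.1, XI.9]. Suppose the steps are non-arithmetic, that is, not concentrated on any lattice $h\mathbb Z$. Then $\sum_{r\ge0}\mathbb E\,g(y-\Sigma_r)\to\nu^{-1}\int_{\mathbb R}g$ as $y\to\infty$, for every directly Riemann integrable $g$. This includes continuous functions of compact support and integrable functions of bounded variation.

### A. Centralized Scheme

Let $\mathcal G_n$ be generated by all observations up to slot $n$, the communication schedule up to slot $n$, and a uniform random seed. The schedule and the seed are independent of each other and of $\lambda$ and the data. For a $\mathcal G$-stopping time $\tau\ge0$, define
$$\mathrm{PFA}(\tau)=\mathbb P^\pi(\tau<\lambda),\quad \mathrm{ADD}(\tau)=\mathbb E^\pi(\tau-\lambda\mid\tau\ge\lambda),\quad \mathrm{CADD}_k(\tau)=\mathbb E_k(\tau-k\mid\tau\ge k).$$
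Let $\mathrm{ADD}^c(\alpha)$ be the infimum of $\mathrm{ADD}(\tau)$ subject to $\mathrm{PFA}(\tau)\le\alpha$.

On $\mathcal G_n$, every $\mathbb P_k$ with $k>n$ agrees with $\mathbb P_\infty$. Summing over the events $\{\lambda=n+1\}$ gives
$$\mathrm{PFA}(\tau)=\rho\sum_{n\ge0}\mathbb P^\pi(\tau\le n<\lambda)=\rho\sum_{n\ge0}\mathbb E_1[e^{-Y_n};\tau\le n]=\mathbb E_\infty(1-\rho)^\tau. \tag{1}$$
Similarly, $\mathbb E^\pi(\tau\wedge\lambda)=\sum_n(1-\rho)^n\mathbb P_\infty(\tau>n)=(1-\mathrm{PFA}(\tau))/\rho$. Hence
$$\mathrm{ADD}(\tau)=\frac{\mathbb E^\pi\tau}{1-\mathrm{PFA}(\tau)}-\frac1\rho. \tag{2}$$

The posterior odds of $\{\lambda\le n\}$ are
$$\Lambda_n=(\Lambda_{n-1}+\rho)e^{Y_n-Y_{n-1}}=\rho\sum_{0\le k<n}e^{Y_n-Y_k},\qquad\Lambda_0=0. \tag{3}$$
The Shiryaev test is $\tau^*(A)=\inf\{n:\Lambda_n\ge A\}$.

### B. Distributed Schemes

The schedule is that of [1]. After sampling, each slot has an independent Poisson($\gamma$) number of rounds. Each round uses an independent random matching of the sensors, drawn from a fixed law. Let $\bar{\mathbf A}_{jk}$ be the probability that $j$ is matched to $k$, an unmatched sensor being matched to itself. The symmetric stochastic matrix $\bar{\mathbf A}$ is assumed irreducible.

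In a *protocol*, each sensor knows the seed, counts the rounds, identifies its partner, and sends that partner any measurable function of what it knows. Sensors keep sampling and communicating after their own alarms.

Fix a sensor $i$. Let $\mathcal F_n\subset\mathcal G_n$ be its information at the end of slot $n$ when every message carries everything the sender knows. By induction on the rounds, this contains its information under any other protocol. The optimum over all protocols is therefore
$$\mathrm{ADD}^i_\gamma(\alpha)=\inf\{\mathrm{ADD}(\tau):\ \tau\text{ an }\mathcal F\text{-stopping time},\ \mathrm{PFA}(\tau)\le\alpha\}.$$
The filtration $\mathcal F$ has three properties that we need.

**(P1)** At the end of slot $n$, sensor $i$ knows $X^j_t$ exactly for $t\le n-a_j(n)$, where $a_j(n)\in\{0,\dots,n\}$ is the *age* of its data from $j$. Besides these observations, it knows only the seed and a function of the schedule that determines the ages.

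**(P2)** Call slot $n$ *complete* if all ages vanish. Slot $0$ is complete. For $n\ge1$, completeness depends only on the schedule of slot $n$, and it fails with a probability $\varepsilon=\varepsilon^i_\gamma$. Irreducibility gives $\varepsilon<1$.

**(P3)** Let $\sigma$ be a constant or a finite stopping time of the sequence of completeness indicators. Let $\mathcal F'$ be the filtration of sensor $i$ in the network started afresh, without a seed, after slot $\sigma$. Then $\mathcal F'_n\subset\mathcal F_{\sigma+n}\subset\mathcal G_\sigma\vee\mathcal F'_n$. Thus any rule for the restarted network can be run from $\sigma$. Conversely, given $\mathcal G_\sigma$, $(\tau-\sigma)^+$ is such a rule for every $\mathcal F$-stopping time $\tau$.

For $k\le n$, the probability $\mathbb P(a_j(n)\ge k)$ does not depend on $n$ and is at most $\varepsilon^k$. Hence $\mathbb Ea_j(n)$ increases to a finite *mean age* $\bar a_j$.

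## III. Analysis for the Centralized Scheme

The constants in our results come from a tracking problem. Let $\phi(x)=e^x-1-x$. A *follower* is an adapted, real-valued sequence $H_0\le\dots\le H_{n-1}$. Its cost is
$$\Phi_n(H)=\sum_{t<n}\mathbb E_1\phi(H_t-Y_t).$$
Let $K_n$ and $K^c_n$ be the infima of this cost over $\mathcal F$-adapted and $\mathcal G$-adapted followers, respectively.

Bounded followers suffice. Indeed, after clipping $H_t$ to $[-B,B]$, its loss is at most $\phi(H_t-Y_t)+\phi(-Y_t)$ by convexity, so dominated convergence applies as $B\to\infty$.

Put $\bar Y_t=\max_{s\le t}Y_s$, $W_t=\bar Y_t-Y_t$ and $W=\sup_{n\ge0}(-Y_n)$. Write $w_t=\mathbb E_1e^{W_t}$ and $w=\mathbb E_1e^W$. By time reversal, $W_t$ has the law of $\max_{n\le t}(-Y_n)$. Therefore
$$1\le w_t\le w\le1/\rho,\qquad w-w_t\le\sum_{n>t}(1-\rho)^n. \tag{4}$$

**Theorem 1.** *We have $K^c_n/n\to K^c:=\log w-\mathbb E_1W$. Moreover, for every bounded $\mathcal G$-adapted follower, with $R_t=H_t-\bar Y_t+\log w$,*
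$$\Phi_n(H)\ge\sum_{t<n}\mathbb E_1\phi(W_t-\log w)+\rho\sum_{t<n}\mathbb E_1\phi(R_t)-C\Big(1+\sqrt{\Phi_n(H)}\Big). \tag{5}$$

Thus a shifted running maximum is asymptotically the best centralized follower, and (5) charges any other follower for deviating from it. This will give the converse in the second layer.

*Proof:* We have $H_t-Y_t=(W_t-\log w)+R_t$ and
$$\phi(u+R)=\phi(u)+e^u\phi(R)+(e^u-1)R .$$
Take $u=W_t-\log w$, so that $e^u\ge\rho$. It remains to bound the last term. It is integrable because $e^{W_t}\bar Y_t\le\sum_{s\le t}Y_s^+e^{Y_s-Y_t}$.

Set $R_{-1}=0$. For $s\le t$ we have $\mathbb E_1[e^{W_t}\mid\mathcal G_s]\ge w_{t-s}$, with equality on $\{W_s=0\}$. The increment $R_s-R_{s-1}$ can be negative only on that event. Hence
$$\mathbb E_1[e^{W_t}(R_s-R_{s-1})]\ge w_{t-s}\,\mathbb E_1(R_s-R_{s-1}).$$
Summing over $0\le s\le t<n$ and using (4), we obtain
$$\sum_{t<n}\mathbb E_1\Big[\Big(\frac{e^{W_t}}w-1\Big)R_t\Big]\ge-\sum_{k<n}\Big(1-\frac{w_k}w\Big)\mathbb E_1R_{n-1-k}\ge-C\max_{t<n}(\mathbb E_1R_t)^+ .$$
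Since $\phi(x)\ge x^2/2$ for $x\ge0$, Jensen's inequality gives $\mathbb E_1R_t\le\sqrt{2\Phi_n(H)}+\log w$. This proves (5).

The follower $\bar Y_t-\log w$ has cost equal to the first sum in (5), whose terms tend to $K^c$. So $\limsup K_n^c/n\le K^c$. Applying (5) to a follower of cost at most $K_n^c+1$ gives the matching lower bound. ∎

## IV. Distributed Change Detection and Two-layer Analysis

We begin with a simple algorithm that has the centralized decay rate. We then compute the least possible excess delay and study its dependence on $\gamma$.

### A. Distributed Algorithm

In [1], each sensor $j$ starts slot $n$ with one labelled token carrying $X^j_n$, and matched sensors swap tokens. Let $O^i_n$ be the set of labels seen by sensor $i$ during the slot, including its own. Observations with other labels are lost to it. This leads to the decay rate $\mathcal D^i_\gamma+d$, where
$$\mathcal D^i_\gamma=\sum_j\mathbb P(j\in O^i_n)D_j<\mathcal D.$$
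(We average over the Poisson number of rounds, whereas [1] evaluates these probabilities after $\gamma$ rounds.)

We keep the same tokens and swaps, but let token $j$ carry the running sum $S^j_n$. Let $s_j(n)$ be the latest value that sensor $i$ has seen on token $j$, with $s_j(0)=0$. Define
$$\tilde Y_n=nd+\sum_js_j(n),\qquad \tilde\Lambda_n=(\tilde\Lambda_{n-1}+\rho)e^{\tilde Y_n-\tilde Y_{n-1}},\qquad\tilde\Lambda_0=0,$$
and stop at $\tilde\tau=\inf\{n:\tilde\Lambda_n\ge A\}$.

**Theorem 2.** *For every $\gamma>0$ there is a constant $C$ such that, for all $A\ge1$,*
$$\mathrm{PFA}(\tilde\tau)\le\frac1{1+A},\qquad \sup_k\mathrm{CADD}_k(\tilde\tau)\le\mathrm{CADD}_1(\tau^*(A))+C.$$
*Furthermore,*
$$\lim_{A\to\infty}\frac{\log\mathrm{PFA}(\tilde\tau)}{\mathrm{CADD}_1(\tilde\tau)}=-(\mathcal D+|\log(1-\rho)|),$$
*and no rule has a larger decay rate.*

A missed token now postpones information instead of destroying it. Each message still consists of one label and one real number.

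*Proof:* Given the schedule, the increments of $\tilde Y$ use disjoint sets of observations. Hence $(1-\rho)^n(1+\tilde\Lambda_n)$ is a nonnegative $\mathbb P_\infty$-martingale of mean one. Optional stopping and (1) give the bound on PFA.

Call slot $n$ *full* if $O^i_n$ contains every label, in which case $\tilde Y_n=Y_n$. Slots are full independently with some probability $p$. We have $p>0$, because irreducibility gives a finite sequence of possible matchings that brings the tokens to $i$ one after another.

Let $\eta(x)$ be the $\mathbb P_1$-mean of the first full slot $n\ge1$ with $Y_n\ge x$. Along full slots, $Y$ is a random walk with drift $\mu/p$. The elementary renewal theorem and Wald's identity give $\eta(x)\sim x/\mu$, and $\eta(x)\le C(1+x)$ for $x\ge0$.

Put $a=\log(A/\rho)$. For $s<n$ we have $\tilde\Lambda_n\ge\rho e^{\tilde Y_n-\tilde Y_s}$. Take $s$ to be the first full slot at or after $k$. Since $\{\tilde\tau\ge k\}\in\mathcal G_{k-1}$,
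$$\mathrm{CADD}_k(\tilde\tau)\le1/p+\eta(a). \tag{6}$$
By (3), $Y_{\tau^*}\ge a-l$, where $l=\log\sum_{k<\tau^*}e^{-Y_k}\ge0$. Jensen's inequality gives $\mathbb E_1l\le\log(1/\rho)$. Restarting at $\tau^*$ yields $\eta(a)\le\mathbb E_1\tau^*+\mathbb E_1\eta(l)\le\mathbb E_1\tau^*+C$, which proves the delay bound.

Finally, by (1), Jensen's inequality and Wald's identity, every rule with $\mathbb E_1\tau<\infty$ satisfies
$$\mathrm{PFA}(\tau)=\mathbb E_1e^{-Y_\tau}\ge e^{-\mu\mathbb E_1\tau}.$$
So no rate exceeds $\mu$. Together with the bound on PFA, (6) and $\eta(a)\sim a/\mu$, this proves the limit. ∎

### B. First-layer Analysis

From now on we assume that $Y_1$ is non-arithmetic under $\mathbb P_1$. This is the usual condition of renewal theory, and it holds for Gaussian observations.

**Theorem 3.** *For every $\gamma>0$ and every sensor $i$, the limit $K=\lim_nK_n/n$ exists, and $0\le K-K_n/n=O(n^{-1/2})$. As $\alpha\to0$,*
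$$\mathrm{ADD}^i_\gamma(\alpha)=\mathrm{ADD}^c(\alpha)+\Delta^i_\gamma+o(1),\qquad \Delta^i_\gamma=\frac{K-K^c}{\mu}. \tag{7}$$
*Moreover,*
$$\Big|\Delta^i_\gamma-\frac1\mu\sum_jD_j\bar a_j\Big|\le\frac1\mu\log\frac\mu\rho. \tag{8}$$

Equation (7) contains both a converse for all protocols and a matching construction. The right side of (8) involves neither the topology nor $\gamma$. If $\rho$ is fixed and the $D_j$ are bounded away from zero, it is $O(N^{-1}\log N)$. In a large network, the weighted mean age therefore gives the optimal excess delay to within a small fraction of one slot.

The construction allows long messages. We do not claim that the one-number messages of Theorem 2 attain $\Delta^i_\gamma$.

*Proof:* We first bound $K_n$. We then solve an auxiliary stopping problem under $\mathbb P_1$, transfer the answer to the Bayes risk, and impose the false alarm constraint.

Each argument for $\mathcal F$ also applies to $\mathcal G$. For $\mathcal G$ we use zero ages in Step 1, and afterwards the same complete slots as for $\mathcal F$. A superscript $c$ marks the centralized version. In an unconstrained minimization, the seed can be frozen at a suitable value by Fubini's theorem, so it is needed only in Step 6.

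*Step 1: Bounds on $K_n$.* Let $\hat Y_t=td+\sum_jS^j_{t-a_j(t)}$. Given the schedule, the missing observations are independent of the known ones. So (P1) gives
$$\mathbb E_1[e^{-Y_t}\mid\mathcal F_t]=e^{-\hat Y_t},\qquad \mathbb E_1(Y_t-\hat Y_t)=\sum_jD_j\mathbb Ea_j(t).$$
For integrable $\mathcal F_t$-measurable $H_t$, it follows that
$$\mathbb E_1\phi(H_t-Y_t)=\mathbb E_1\phi(H_t-\hat Y_t)+\sum_jD_j\mathbb Ea_j(t). \tag{9}$$
The tower property also gives $\mathbb E_1[e^{-\hat Y_t}\mid\mathcal F_{t-1}]=(1-\rho)e^{-\hat Y_{t-1}}$.

Put $G_t=\max_{s\le t}\hat Y_s$ and $\hat W_t=G_t-\hat Y_t\ge0$. Whenever $G$ increases we have $G_t=\hat Y_t$. Hence
$$\mathbb E_1e^{\hat W_t}-(1-\rho)\mathbb E_1e^{\hat W_{t-1}}=\mathbb E_1\big[e^{-\hat Y_t}(e^{G_t}-e^{G_{t-1}})\big]\le\mathbb E_1(G_t-G_{t-1}).$$
Sum over $1\le t\le n$, and use $\mathbb E_1G_n\le n\mu+\mathbb E_1\hat W_n$ and $e^x-1\ge x$. This gives $\sum_{t<n}\mathbb E_1e^{\hat W_t}\le n\mu/\rho$.

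The follower $H_t=G_t-\log(\mu/\rho)$ therefore satisfies $\sum_{t<n}\mathbb E_1\phi(H_t-\hat Y_t)\le n\log(\mu/\rho)$. By (9),
$$0\le K_n-\sum_{t<n}\sum_jD_j\mathbb Ea_j(t)\le n\log\frac\mu\rho,\qquad 0\le K_n^c\le n\log\frac\mu\rho. \tag{10}$$
In particular $K_n=O(n)$, and (8) follows once $K$ is shown to exist.

*Step 2: An auxiliary problem.* For $y\in\mathbb R$ define
$$v(y)=\inf_\tau\{\mathbb E_1\tau+e^y\,\mathrm{PFA}(\tau)/\rho\}.$$
Let $\ell(x,0)=(1-e^x)^+$ and $\ell(x,1)=(e^x-1)^+$. By (1), $v=v_0+\psi$, where
$$v_0(y)=\sum_{t\ge0}\mathbb E_1\min(1,e^{y-Y_t}),\qquad \psi(y)=\inf_\tau\sum_{t\ge0}\mathbb E_1\ell(y-Y_t,\mathbf 1\{\tau\le t\}).$$
The term $v_0(y)$ is at most $e^y/\rho$ and does not depend on the filtration. Let $\psi_n$ be defined like $\psi$, with the sum restricted to $t<n$. The link with followers is the elementary identity
$$\int_{\mathbb R}\ell(y-Y,\mathbf 1\{y\le H\})\,dy=\phi(H-Y). \tag{11}$$

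Up to an added continuous function, $v$ and $\psi_n$ are finite-valued infima of functions affine in $e^y$. They are therefore continuous, and a rule that is nearly optimal at $y$ remains so near $y$. Passing to a countable cover of $\mathbb R$, we obtain for each $\delta>0$ a countably valued Borel family $(\tau_y)$ that is optimal to within $\delta e^{-|y|}$.

Every $Y_n$ with $n\ge1$ is non-arithmetic. Indeed, if $Y_n\in h\mathbb Z$ almost surely, then the support of $Y_1$ lies in $(h/n)\mathbb Z$.

*Step 3: Lower bound on $\psi$.* Split time into blocks of length $n$ and condition block $r$ on $\mathcal G_{rn}$. By (P3),
$$\psi(y)\ge\sum_{r\ge0}\mathbb E_1\psi_n(y-Y_{rn}).$$
The key renewal theorem, applied to compactly supported continuous minorants of $\psi_n$, gives $\liminf_{y\to\infty}\psi(y)\ge(n\mu)^{-1}\int\psi_n$.

We claim that $\int\psi_n\ge K_n$. We may assume that the integral is finite. Take a family $(\tau_y)$ for $\psi_n$ as in Step 2, and put
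$$B_t=\{y:\tau_y\le t\},\qquad H_t=\log\int_{B_t}e^y\,dy .$$
Then $H$ is adapted and nondecreasing. It is almost surely finite, since $H_t=\pm\infty$ would make $\int\ell(y-Y_t,\mathbf 1_{B_t}(y))\,dy$ infinite.

Let $u(y)=\mathbf 1_{B_t}(y)-\mathbf 1\{y\le H_t\}$, so that $\int u(y)e^y\,dy=0$. Since $\ell(x,1)-\ell(x,0)=e^x-1$, identity (11) gives
$$\int\ell(y-Y_t,\mathbf 1_{B_t}(y))\,dy-\phi(H_t-Y_t)=\int u(y)(e^{y-Y_t}-1)\,dy=\int u(y)(e^{y-H_t}-1)\,dy .$$
The last integrand is nonnegative. Hence $K_n\le\Phi_n(H)\le\int\psi_n+2\delta$, which proves the claim. Thus, for every $n$,
$$\mu\liminf_{y\to\infty}\psi(y)\ge K_n/n. \tag{12}$$

*Step 4: Upper bound on $\psi$.* Take a bounded follower with $\Phi_n(H)\le K_n+1$. Among its last $\lceil\sqrt n\rceil$ indices there is one, $m-1$, such that $x:=H_{m-1}-Y_{m-1}$ satisfies $\mathbb E_1\phi(x)=O(\sqrt n)$. Note that $m\ge n-\sqrt n$. Let $\sigma$ be the first complete slot at or after $m$.

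Consider the following rule. Stop at the first $t<m$ with $H_t\ge y$. If there is none, wait until $\sigma$, replace $y$ by the known value $y-Y_\sigma$, and repeat on the restarted network.

Let $0=\sigma_0<\sigma_1<\cdots$ be the starting times of the cycles, defined whether or not the rule has stopped. We charge all costs incurred after stopping to the cycle in which the rule stops. Since all costs are nonnegative,
$$\psi(y)\le\sum_{r\ge0}\mathbb E_1g(y-Y_{\sigma_r}),$$
where
$$\begin{aligned}g(y)=\mathbb E_1\Big[&\sum_{t<m}\ell(y-Y_t,\mathbf 1\{y\le H_t\})+\mathbf 1\{y>H_{m-1}\}\sum_{m\le t<\sigma}\ell(y-Y_t,0)\\&+\mathbf 1\{y\le H_{m-1}\}\sum_{t\ge m}\ell(y-Y_t,1)\Big].\end{aligned}$$

We integrate the three sums over $y$. By (11), the first contributes at most $K_n+1$. The $t$-th term of the second integrates to at most $(Y_t-H_{m-1})^+\mathbf 1\{\sigma>t\}$. The event $\{\sigma>t\}$ has probability $\varepsilon^{t-m+1}$ and is independent of $(H_{m-1},Y_t)$. So the second sum contributes at most
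$$\sum_{k\ge1}\varepsilon^k(\mathbb E_1x^-+k\,\mathbb E_1|Y_1|).$$
The third contributes at most $\sum_{t\ge m}\mathbb E_1e^{H_{m-1}-Y_t}\le\mathbb E_1e^x/\rho$. Since $x^-\le1+\phi(x)$ and $e^x\le2+2\phi(x)$, we obtain $\int g\le K_n+O(\sqrt n)$.

Each term inside the expectation defining $g$ is unimodal in $y$. Its height is at most $1+e^{H_t-Y_t}$ in the first sum, $1$ in the second, and $e^{H_{m-1}-Y_t}$ in the third. These heights have a finite expected total, so $g$ has bounded variation.

The steps of the walk $(Y_{\sigma_r})$ have mean $\mu\mathbb E\sigma\ge\mu m$. They are non-arithmetic, because $\sigma$ is independent of $Y$ and $\mathbb P(\sigma=m)>0$. The key renewal theorem now gives
$$\mu\limsup_{y\to\infty}\psi(y)\le\frac{K_n+O(\sqrt n)}{n-\sqrt n}=\frac{K_n}n+O(n^{-1/2}). \tag{13}$$

By (12) and (13), $K$ exists with the stated error, and $\psi(y)\to K/\mu$. The same holds for $\mathcal G$, so
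$$\lim_{y\to\infty}\,[v(y)-v^c(y)]=\Delta^i_\gamma. \tag{14}$$
We also have, for all $y$,
$$0\le v(y)-v^c(y)\le\varepsilon/(1-\varepsilon). \tag{15}$$
For the upper bound, freeze the schedule in a centralized rule $\tau$, so that it depends only on the data. Sensor $i$ can stop at the first complete slot at or after $\tau$, much as in [5]. This adds at most $\varepsilon/(1-\varepsilon)$ slots on average and does not increase PFA.

*Step 5: The Bayes risk.* Let
$$V(b)=\inf_\tau\{\mathbb E^\pi\tau+e^b\,\mathrm{PFA}(\tau)/\rho\},\qquad Z_n=\log(1+\Lambda_n).$$
Since $\mathbb P^\pi(\lambda>n\mid\mathcal G_n)=e^{-Z_n}$, (1) shows that the cost of $\tau$ is
$$\mathbb E^\pi\sum_{n\ge0}\big[\mathbf 1\{\tau>n\}+e^{b-Z_n}\mathbf 1\{\tau\le n\}\big]. \tag{16}$$
By (3) and induction, $0\le Z_n\le nd+\sum_j\sum_{t\le n}|L^j_t|$. Hence $\mathbb E^\pi Z_n\le Cn$.

Let $b\to\infty$, and now let $\sigma$ be the first complete slot at or after $b^{1/3}$. It is independent of $\lambda$ and the data, and $\mathbb E\sigma^2=O(b^{2/3})$. By (16), replacing any $\tau$ by $\tau\vee\sigma$ raises its cost by at most
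$$\sum_n\mathbb P(\sigma>n)\,\mathbb P^\pi(Z_n>b)\le C\,\mathbb E\sigma^2/b\to0 .$$
So we may restrict attention to rules $\tau=\sigma+\tau'$.

Put $q=e^{-Z_\sigma}$, which sensor $i$ knows at time $\sigma$. By (P3) and the memorylessness of the prior, the cost given $\mathcal G_\sigma$ is
$$\sigma+(1-q)\mathbb E_1\tau'+q\,\mathbb E^\pi\tau'+e^{b-Z_\sigma}\mathrm{PFA}(\tau')/\rho,$$
where $\tau'$ is evaluated in the restarted network. This is at least $\sigma+(1-q)v(b-Z_\sigma)$.

For an upper bound, choose $\tau'$ nearly optimal for $v(b-Z_\sigma)$ as in Step 2, and truncate it at $n_b=\lceil2b/d\rceil$. By (1), truncation adds at most $e^{-b}/\rho$ to the last term, and it ensures $\mathbb E^\pi\tau'\le n_b$.

Stopping at $n_b$ shows that $v(y)\le n_b+1/\rho$ for $y\le b$. Also $\mathbb E^\pi q=\mathbb P^\pi(\lambda>\sigma)\le(1-\rho)^{b^{1/3}}$, so $n_b\mathbb E^\pi q\to0$. The two bounds therefore give
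$$V(b)=\mathbb E^\pi[\sigma+v(b-Z_\sigma)]+o(1).$$
The same formula holds for $V^c$ and $v^c$, with the same $\sigma$. Since $\mathbb E^\pi Z_\sigma=O(b^{1/3})$, we have $b-Z_\sigma\to\infty$ in probability. By (14), (15) and bounded convergence,
$$V(b)-V^c(b)\to\Delta^i_\gamma. \tag{17}$$

*Step 6: The false alarm constraint.* Let $U(\alpha)=\inf\{\mathbb E^\pi\tau:\mathrm{PFA}(\tau)\le\alpha\}$. This function is convex, because the seed allows rules to be mixed. It satisfies $U(1)=0$ and
$$1-\alpha\le U(\alpha)\le\lceil d^{-1}\log(1/\alpha)\rceil,\qquad0<\alpha<1.$$
Its supporting lines on $(0,1)$ thus have strictly negative slopes, so
$$U(\alpha)=\max_b\{V(b)-e^b\alpha/\rho\}.$$

The function $V$ is finite and nondecreasing. By (16), $V(b)\ge\sum_n\mathbb E^\pi\min(1,e^{b-Z_n})\to\infty$ as $b\to\infty$. It follows that $U(\alpha)\to\infty$ as $\alpha\to0$, and hence that any maximizer $b_\alpha$ tends to infinity. The same holds for a centralized maximizer $b^c_\alpha$. Now
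$$(V-V^c)(b^c_\alpha)\le U(\alpha)-U^c(\alpha)\le(V-V^c)(b_\alpha),$$
so (17) gives $U(\alpha)-U^c(\alpha)\to\Delta^i_\gamma$.

By (2), $\mathrm{ADD}^i_\gamma(\alpha)+1/\rho$ lies between $U(\alpha)$ and $U(\alpha)/(1-\alpha)$, and likewise for the centralized scheme. Since $\alpha U(\alpha)\to0$, (7) follows. ∎

The mean ages can be read from a rumor process. Start a rumor at $i$, and let informed sensors tell their partners in every round. Let $T_j$ be the number of rounds until $j$ is informed, with $T_i=0$.

**Corollary 4.** *For every $\gamma>0$,*
$$-1-\frac1\mu\log\frac\mu\rho\ \le\ \Delta^i_\gamma-\frac1{\gamma\mu}\sum_jD_j\,\mathbb ET_j\ \le\ \frac1\mu\log\frac\mu\rho .$$
*In particular, $\gamma\Delta^i_\gamma\to\mu^{-1}\sum_jD_j\mathbb ET_j$ as $\gamma\to0$.*

*Proof:* For $1\le k\le n$, we have $a_j(n)\ge k$ exactly when the last $k$ slots contain no chronological chain of contacts from $j$ to $i$. Reversing the order of their rounds preserves the law of the matchings. Hence
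$$\bar a_j=\sum_{k\ge1}\mathbb P(\Pi(k\gamma)<T_j),$$
where $\Pi$ is an independent unit-rate Poisson process. The function $s\mapsto\mathbb P(\Pi(s)<T_j)$ is nonincreasing, is at most one, and has integral $\mathbb ET_j$. So $\mathbb ET_j/\gamma-1\le\bar a_j\le\mathbb ET_j/\gamma$, and (8) applies. ∎

### C. Second-layer Analysis

We now study $\Delta^i_\gamma$ for large $\gamma$. For a nonempty proper subset $S$ of the sensors, let $\chi(S)$ be the probability that a round matches some sensor in $S$ with one outside $S$. Define the *minimum cut* $\chi=\min_S\chi(S)$, which is positive by irreducibility.

**Theorem 5.** *There is a constant $\kappa>0$, depending only on $\rho$ and the densities, such that for every matching law and every $\gamma>0$,*
$$\frac{\rho^2\kappa}\mu\,\varepsilon^i_\gamma\le\Delta^i_\gamma\le\frac{\varepsilon^i_\gamma}{1-\varepsilon^i_\gamma},\qquad e^{-\chi\gamma}\le\varepsilon^i_\gamma\le(1+\gamma)^{N-2}e^{-\chi\gamma}.$$
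*Consequently, at every sensor,*
$$\lim_{\gamma\to\infty}\frac1\gamma\log\Delta^i_\gamma=-\chi .$$

Thus no protocol removes the excess delay at finite $\gamma$. The exponent is the same at all sensors and does not depend on the densities.

*Proof:* The upper bound on $\Delta^i_\gamma$ follows from (14) and (15).

For the lower bound, take a bounded $\mathcal F$-adapted follower and $t\ge1$. Let $E_j$ be the event that $j$ is the least index with $a_j(t)\ge1$. These events are disjoint, depend only on the schedule, and have total probability $\varepsilon$.

Let $\mathcal H_j$ be generated by the seed, the schedule, and all observations up to slot $t$ except $X^j_t$. By (P1), $H_t$ is $\mathcal H_j$-measurable on $E_j$. Put $\xi=Y_t-Y_{t-1}$. On $\{W_{t-1}=0\}$ we have $\bar Y_t=Y_{t-1}+\xi^+$. Hence, on $E_j\cap\{W_{t-1}=0\}$,
$$\mathbb E_1[\phi(R_t)\mid\mathcal H_j]\ge\min_z\mathbb E_1[\phi(z-\xi^+)\mid\mathcal H_j]=\log\mathbb E_1[e^{-\xi^+}\mid\mathcal H_j]+\mathbb E_1[\xi^+\mid\mathcal H_j].$$
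The right side is a nonnegative function of $(L^k_t)_{k\ne j}$, so it is independent of the schedule and of $W_{t-1}$. Let $\kappa_j$ be its mean, and let $\kappa=\min_j\kappa_j$.

Each $L^k_t$ takes both signs with positive probability, since $\mathbb E_1L^k_t>0$ and $\mathbb E_1e^{-L^k_t}=1$. When $L^k_t>0$ for all $k\neq j$, the variable $\xi^+$ is not conditionally constant. The strict form of Jensen's inequality then gives $\kappa_j>0$.

The maximal inequality for the supermartingale $(e^{-Y_n})_{n\ge1}$ gives $\mathbb P_1(W>0)\le1-\rho$. So $\mathbb P_1(W_{t-1}=0)\ge\rho$, and therefore
$$\mathbb E_1\phi(R_t)\ge\rho\kappa\varepsilon .$$
Insert this into (5) for a follower of cost at most $K_n+1$. Dividing by $n$ and letting $n\to\infty$ yields $K-K^c\ge\rho^2\kappa\varepsilon$, as required.

It remains to bound $\varepsilon$. With probability $e^{-\chi\gamma}$, no round of a slot crosses a given minimum cut. Such a slot is incomplete.

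Conversely, by time reversal, $\varepsilon$ is the probability that a rumor from $i$ has not reached everyone by time $\gamma$, when rounds arrive at unit rate. Until it reaches everyone, the informed set $S$ grows at rate $\chi(S)\ge\chi$, and $N-1$ growth steps suffice. Hence
$$\varepsilon\le\mathbb P(\Pi(\chi\gamma)\le N-2)\le(1+\gamma)^{N-2}e^{-\chi\gamma}.\qquad∎$$

For comparison, consider the second layer of [1]. Each token follows the Markov chain $\bar{\mathbf A}$. Let $Q$ be $\bar{\mathbf A}$ with row and column $i$ deleted. Then $Q$ is symmetric and $\mathbf 1^T(I-Q)\mathbf 1=1-\bar{\mathbf A}_{ii}\le1$. Jensen's inequality, applied to the spectral decomposition of $Q$, gives
$$\frac{\mathcal D-\mathcal D^i_\gamma}{\min_jD_j}\ge\mathbf 1^Te^{-\gamma(I-Q)}\mathbf 1\ge(N-1)e^{-\gamma/(N-1)}.$$
So the information gap of that algorithm has exponent at most $1/(N-1)$ on every network.

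In contrast, a connected graph of maximum degree $k$ has a proper edge coloring with at most $2k-1$ colors. Choosing a color class uniformly as the matching gives $\chi\ge1/(2k-1)$, whatever the number of sensors.

## V. An Example

Let $N\ge3$ identical sensors lie on a path, and let $i=1$ be an endpoint. Each round activates either all odd edges or all even edges, with probability $1/2$ each.

A rumor from sensor $1$ advances with probability $1/2$ per round, so $\mathbb ET_j=2(j-1)$. Corollary 4 gives
$$\Big|\Delta^1_\gamma-\frac{\mathcal D}{\mu}\cdot\frac{N-1}\gamma\Big|\le1+\frac1\mu\log\frac\mu\rho .$$
Also $\chi=1/2$ and $\varepsilon^1_\gamma=\mathbb P(\Pi(\gamma/2)\le N-2)$.

For $N=5$ and $\gamma=6$ we get $\varepsilon^1_\gamma=13e^{-3}$, so the limiting excess delay is below $1.84$ slots. For $N=5$ and $\gamma=20$ it is below $0.011$ slots. In both cases the excess delay of the algorithm in [1] is unbounded as $\alpha\to0$.

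On this path, $Q$ has the positive eigenvector $(\sin((j-1)\theta))_{j=2}^N$ with eigenvalue $\cos\theta$, where $\theta=\pi/(2N-1)$. Hence $\mathcal D-\mathcal D^1_\gamma$ has exponent $1-\cos\theta=O(N^{-2})$, while the optimal excess delay has exponent $1/2$.

## VI. Conclusion

In the Bayesian gossip model, sending running sums attains the centralized false alarm decay rate at every positive communication rate. The first-layer analysis identifies the least possible excess delay up to $o(1)$, and ties it to the Kullback-Leibler weighted mean age of the data. The second-layer analysis shows that this excess is strictly positive and decays in $\gamma$ at exactly the minimum-cut rate. Whether messages with a fixed number of bits can attain the same constant is not settled here.
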